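# A Pursuit Proof of Fixed-Time Stability of the Proximal Dynamical System for MVIPs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In this paper, a short proof is given of the theorem of Garg, Baranwal, Gupta and Benosman that their modified proximal dynamical system solves a strongly monotone, Lipschitz continuous mixed variational inequality problem (MVIP) within a fixed time. The system is read as a pursuit: the state heads straight for its image under a contraction, and the image moves more slowly than the state. The resulting inequality for the gap between them bounds both the length and the duration of a trajectory. Existence, uniqueness, Lyapunov stability and fixed-time convergence then follow together, without a Lyapunov criterion or a separate well-posedness result. The proof covers all exponents $0<\alpha_1<1<\alpha_2$, and gives sharp upper and lower bounds on the settling time.**

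*Index Terms*—**Mixed variational inequality problem; Proximal dynamical system; Fixed-time stability; Pursuit**

## I. Introduction

Non-smooth convex optimization problems and many equilibrium problems can be written as mixed variational inequality problems (MVIPs) (see, e.g., [1]). One way of solving an MVIP is to follow a dynamical system that has the solution as its equilibrium point. Such a point is called fixed-time stable [2] if it is stable and all trajectories reach it by a common deadline.

In [3, Theorem 1], the authors establish this property for a rescaled proximal dynamical system, provided that its two exponents are close enough to one. The restriction on the exponents is now known to be unnecessary. In [4], it is removed within a general result on rescaling exponentially stable systems. In [5, Theorem 3.5], it is removed by a direct computation for forward-backward systems, which is the simplest earlier proof known to the present author. For the system in [3], all three proofs have the following four parts:

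- (a) A separate result on the existence and uniqueness of solutions, which in [3] uses Peano's theorem, a reparameterization of time and a uniqueness criterion at the equilibrium point;
- (b) Inequalities comparing the size and direction of the vector field with the error;
- (c) An estimate of each of the two power terms by a power of a Lyapunov function of the error;
- (d) The Lyapunov criterion for fixed-time stability from [2].

The proof given here tracks the residual instead of the error, and its ingredients have precedents. Using the norm of the vector field as a Lyapunov function is Krasovskii's classical method. It is applied to fixed-time gradient flows in [6], and to continuously differentiable vector fields in [7, Theorem 4]. The latter is the closest earlier argument, but it works with the Jacobian, which a proximal operator need not have, and it still relies on (a) and (d). In [8], the residual of a non-expansive map is shown to be non-increasing along the associated flow, by differentiating almost everywhere. Pursuit curves go back to Bouguer, and deducing convergence from finite length is familiar from the work of Łojasiewicz. Expressing a settling time as an integral is also standard (see, e.g., [7, Theorem 2], [9]). This paper makes two contributions:

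(i) The theorem in [3] is proved with parts (a)–(d) replaced by one differential inequality and its integration. Only textbook facts are quoted, and the function setting the speed is never estimated along a trajectory;

(ii) The same computation determines the settling time from every initial condition up to a constant factor, with constants that cannot be improved.

Throughout, $\langle\cdot,\cdot\rangle$ is an inner product on $\mathbb{R}^n$ and $\|\cdot\|$ is its norm.

## II. Problem Description

Let $F:\mathbb{R}^n\to\mathbb{R}^n$, and let $g:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ be proper, lower semi-continuous and convex. The MVIP asks for a point $x^*\in\mathbb{R}^n$ with

$$\langle F(x^*),z-x^*\rangle+g(z)-g(x^*)\ge 0\quad\text{for all } z\in\mathbb{R}^n. \tag{1}$$

The standing hypothesis is that of [3].

**Assumption 1.** *There exist $\mu,L>0$ such that, for all $x,z\in\mathbb{R}^n$:*

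*(i) $\langle F(x)-F(z),x-z\rangle\ge\mu\|x-z\|^2$;*

*(ii) $\|F(x)-F(z)\|\le L\|x-z\|$.*

**Remark 1.** *In [3], $F$ is introduced on $\operatorname{dom}g$, but the dynamical system and the proof there use $F$ and Assumption 1 on all of $\mathbb{R}^n$, as is done here.*

## III. Preliminaries

A solution of $\dot x=X(x)$ always means a continuously differentiable solution in forward time.

**Definition 1.** *An equilibrium point $x^*$ is **fixed-time stable** if it is Lyapunov stable and there is a bounded function $T:\mathbb{R}^n\to[0,\infty)$ such that every solution satisfies $x(t)=x^*$ for all $t\ge T(x(0))$. The least such function is the settling-time function.*

Banach's fixed-point theorem will be used, as will the fact that a locally Lipschitz function of one real variable is differentiable almost everywhere and is the integral of its derivative. The only other results needed for the main theorem are the following two.

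**Lemma 1** (Picard–Lindelöf; see [10, Chapter I]). *Let $X$ be locally Lipschitz on an open set $\Omega\subseteq\mathbb{R}^n$, and let $x_0\in\Omega$. Then $\dot x=X(x)$, $x(0)=x_0$, has a maximal solution $x:[0,T)\to\Omega$, of which every other solution in $\Omega$ is a restriction. If $T<\infty$, then $x(t)$ does not converge to a point of $\Omega$ as $t\uparrow T$.*

**Lemma 2** ([11, Propositions 12.26 and 12.28]). *For $\lambda>0$, the proximal operator*

$$\operatorname{prox}_{\lambda g}(v):=\arg\min_{p\in\mathbb{R}^n}\left(\lambda g(p)+\tfrac12\|v-p\|^2\right)$$

*is $1$-Lipschitz. Moreover, $p=\operatorname{prox}_{\lambda g}(v)$ if and only if $\langle v-p,z-p\rangle+\lambda g(p)\le\lambda g(z)$ for all $z\in\mathbb{R}^n$.*

## IV. Modified Proximal Dynamical System

Fix $\lambda\in\left(0,\frac{2\mu}{L^2}\right)$ and set

$$y(x):=\operatorname{prox}_{\lambda g}(x-\lambda F(x)),\qquad c:=\sqrt{1-2\lambda\mu+\lambda^2L^2}.$$

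Since $\mu\le L$ and $\lambda L^2<2\mu$, the constant $c$ lies in $[0,1)$. The next lemma is standard and is also the starting point of [3] and [5]. Its proof is included for completeness.

**Lemma 3.** *The map $y$ is $c$-Lipschitz, and its unique fixed point $x^*$ is the unique solution of (1).*

*Proof:* By Lemma 2 and Assumption 1,

$$\|y(x)-y(z)\|^2\le\|x-z-\lambda(F(x)-F(z))\|^2\le(1-2\lambda\mu+\lambda^2L^2)\|x-z\|^2.$$

Hence, $y$ has exactly one fixed point by Banach's theorem. Lemma 2, with $v=x-\lambda F(x)$ and $p=x$, shows that $x=y(x)$ if and only if $x$ solves (1). ■

For $\kappa_1,\kappa_2>0$ and $0<\alpha_1<1<\alpha_2$, define the gap (or residual) and the speed by

$$r(x):=\|x-y(x)\|,\qquad \phi(s):=\kappa_1s^{\alpha_1}+\kappa_2s^{\alpha_2}.$$

In this notation, the modified proximal dynamical system [3, (8)–(9)] reads:

$$\dot x=\begin{cases}-\phi(r(x))\,\dfrac{x-y(x)}{r(x)}, & \text{if } x\ne x^*;\\[2mm] 0, & \text{if } x=x^*.\end{cases} \tag{2}$$

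Thus, $x$ runs straight at the moving target $y(x)$ with speed $\phi(r(x))$. If the target stood still, a gap of size $s$ would close in the time

$$\Phi(s):=\int_0^s\frac{d\sigma}{\phi(\sigma)}\le\int_0^1\frac{d\sigma}{\kappa_1\sigma^{\alpha_1}}+\int_1^\infty\frac{d\sigma}{\kappa_2\sigma^{\alpha_2}}=\frac{1}{\kappa_1(1-\alpha_1)}+\frac{1}{\kappa_2(\alpha_2-1)}. \tag{3}$$

The main result states that the motion of the target lengthens this time by a factor of at most $1/(1-c)$.

**Theorem 1.** *Let Assumption 1 hold, and let $\lambda\in\left(0,\frac{2\mu}{L^2}\right)$, $\kappa_1,\kappa_2>0$, $\alpha_1\in(0,1)$ and $\alpha_2>1$. Then (2) has a unique solution on $[0,\infty)$ from every $x_0\in\mathbb{R}^n$, and the solution $x^*$ of (1) is a fixed-time stable equilibrium point of (2), with*

$$T(x_0)\le\frac{\Phi(r(x_0))}{1-c}\le\frac{1}{1-c}\left(\frac{1}{\kappa_1(1-\alpha_1)}+\frac{1}{\kappa_2(\alpha_2-1)}\right).$$

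*Proof:* On $\Omega:=\mathbb{R}^n\setminus\{x^*\}$ the gap is positive, so the right-hand side of (2) is locally Lipschitz there. Let $x:[0,T)\to\Omega$ be the maximal solution from $x_0\in\Omega$, and write $y$ and $r$ for $y(x(t))$ and $r(x(t))$. By Lemma 3, both are locally Lipschitz in $t$, and $\|\dot y\|\le c\|\dot x\|$ almost everywhere. The unit vector $u:=(x-y)/r$ points opposite to $\dot x$. Hence, almost everywhere,

$$\dot r=\langle u,\dot x-\dot y\rangle=-\|\dot x\|-\langle u,\dot y\rangle\le-(1-c)\|\dot x\|. \tag{4}$$

Dividing by $\|\dot x\|=\phi(r)$ gives $\frac{d}{dt}\Phi(r)\le-(1-c)$. Since $r$ and $\Phi$ are non-negative, integrating these two forms of the inequality yields

$$\int_0^T\|\dot x\|\,dt\le\frac{r(x_0)}{1-c},\qquad T\le\frac{\Phi(r(x_0))}{1-c}. \tag{5}$$

The trajectory has finite length, so it has a limit as $t\uparrow T$. Since $T$ is finite, Lemma 1 places this limit outside $\Omega$, so it is $x^*$. Moreover, $\|\dot x\|=\phi(r)\to0$ as $t\uparrow T$, so setting $x(t):=x^*$ for $t\ge T$ gives a solution on $[0,\infty)$. For $x_0=x^*$, take the constant solution.

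No solution can leave $x^*$, because its gap is continuous and, by (4), non-increasing on every interval on which it is positive. Together with uniqueness in $\Omega$, this proves uniqueness.

Finally, $\|x(t)-x^*\|$ never exceeds the length of the trajectory, which by (5) tends to zero as $x_0\to x^*$. Hence, $x^*$ is Lyapunov stable, and (3) and (5) give the stated bound on the settling time. ■

**Remark 2.** *Theorem 1 contains [3, Theorem 1], which asserts fixed-time stability under the additional conditions $\alpha_1>1-\varepsilon(c)$ and $\alpha_2<1+\varepsilon(c)$, where $\varepsilon(c)=\log(c)/\log\left(\frac{1-c}{1+c}\right)$. Taking $g$ to be the indicator function of a non-empty, closed convex set gives the result for projected dynamical systems [3, Corollary 1].*

**Remark 3.** *The extension to strongly pseudomonotone variational inequalities in [3, Remark 4] starts from a weaker property, taken from [12]: the map $y$ is Lipschitz, and $\|y(x)-x^*\|\le c\|x-x^*\|$ for all $x$ and some $c\in[0,1)$. The length-and-duration argument also applies to such a map, with the error $e:=\|x-x^*\|$ in place of $r$. Indeed, $r\ge(1-c)e$ and*

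$$2\langle x-x^*,x-y(x)\rangle=e^2+r^2-\|y(x)-x^*\|^2\ge(1-c^2)e^2+r^2\ge2\sqrt{1-c^2}\,e\,r.$$

*Hence, $\dot e\le-\sqrt{1-c^2}\,\|\dot x\|$ and $\|\dot x\|\ge\phi((1-c)e)$ in $\Omega$. The length is therefore at most $e(0)/\sqrt{1-c^2}$, and the duration is at most $\Phi(\infty)/\big((1-c)\sqrt{1-c^2}\big)$. The part of the proof following (5) then gives fixed-time stability.*

## V. Sharpness of the Settling-Time Bound

The only estimate made in (4) is $|\langle u,\dot y\rangle|\le c\|\dot x\|$, which is two-sided. A lower bound on the settling time therefore follows in the same way.

**Corollary 1.** *Under the hypotheses of Theorem 1, every $x_0\in\mathbb{R}^n$ satisfies*

$$\frac{\Phi(r(x_0))}{1+c}\le T(x_0)\le\frac{\Phi(r(x_0))}{1-c}. \tag{6}$$

*For each $c\in[0,1)$ and each of the two bounds, there are admissible $F$, $g$ and $\lambda$ for which that bound is attained at every $x_0$.*

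*Proof:* The upper bound is in Theorem 1, and the case $x_0=x^*$ is trivial. Otherwise, the equalities in (4) give $\frac{d}{dt}\Phi(r)\ge-(1+c)$ almost everywhere on $[0,T(x_0))$. Integrating over this interval, at the end of which $\Phi(r)\to0$, gives the lower bound.

For attainment, let $g=0$, $F(x)=x$ and $\mu=L=1$. Then $y(x)=(1-\lambda)x$ and $\dot r=-\lambda\phi(r)$, so that $T(x_0)=\Phi(r(x_0))/\lambda$. Both choices $\lambda=1\pm c$ lie in $(0,2)$ and have the contraction constant $|1-\lambda|=c$. ■

Since $r(x)\ge(1-c)\|x-x^*\|$ is unbounded, (6) places $\sup_{x_0}T(x_0)$ between $\Phi(\infty)/(1+c)$ and $\Phi(\infty)/(1-c)$. The value of $\Phi(\infty)$ is known (see [9, Theorem 1]). With $\theta:=\frac{1-\alpha_1}{\alpha_2-\alpha_1}\in(0,1)$, the substitution $v=\frac{\kappa_2}{\kappa_1}\sigma^{\alpha_2-\alpha_1}$ and Euler's integral $\int_0^\infty\frac{v^{\theta-1}}{1+v}\,dv=\frac{\pi}{\sin(\pi\theta)}$ give

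$$\Phi(\infty)=\frac{\pi}{(\alpha_2-\alpha_1)\,\kappa_1^{1-\theta}\kappa_2^{\theta}\,\sin(\pi\theta)}. \tag{7}$$

## VI. Numerical Example

The bounds are evaluated for the elastic-net logistic regression problem in [3, Section VI], using the constants reported there: $\mu=0.5$, $L=0.5337$, $\lambda=2.5$, $\kappa_1=\kappa_2=10$, $\alpha_1=0.5142$ and $\alpha_2=1.4858$. These give $c\approx0.5294$ and $\theta=\frac12$, so that $\Phi(\infty)=\pi/9.716\approx0.3233$ by (7). Hence,

$$0.21\le\sup_{x_0}T(x_0)\le0.69,$$

whereas the upper bound reported in [3] is approximately $5.06$.

## VII. Conclusions

The modified proximal dynamical system is a pursuit in which the target moves at most $c$ times as fast as the pursuer, with $c<1$. The gap therefore shrinks by at least $1-c$ per unit of distance traveled. This one fact yields well-posedness and fixed-time stability for all exponents $0<\alpha_1<1<\alpha_2$, and the same computation gives sharp two-sided bounds on the settling time.
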